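# ONE GOOD SYSTEM NEARLY SUFFICES: THE STRUCTURE OF RATE-OPTIMAL ALLOCATIONS FOR GOOD SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers the static allocation of simulation effort that maximizes the large-deviations rate of the probability of good selection (PGS). Kim and Eckman (2024) gave optimality conditions for normal outputs and left open the question of exactly when a good system receives a sampling ratio of zero. We describe all optimal allocations for general light-tailed outputs and give a necessary and sufficient condition for a zero ratio with any number of systems. Exact optimality can require sampling arbitrarily many good systems. Nevertheless, we prove that sampling only one of them always attains 3/4 of the optimal rate, and $(38-21\sqrt3)/2\approx0.813$ of it for normal outputs. Both constants are best possible. When $m$ good systems may be sampled, the worst-case relative loss has exact order $1/m$.

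## 1 INTRODUCTION

This paper concerns ranking and selection (R&S) when the decision maker will accept any *good* system, meaning one whose expected performance is within a tolerance of the best. A simulation budget is divided among the systems, and the one with the best sample mean is selected. The probability of good selection (PGS) then approaches one at an exponential rate that depends on the division. The classical probability of correct selection (PCS) corresponds to having a single good system.

For normal outputs, Kim and Eckman (2024, Theorem 3) characterize the rate-optimal allocation through Karush-Kuhn-Tucker (KKT) conditions. They observe that good systems, even the best one, may receive a sampling ratio of zero. They determine when this happens for three systems, give sufficient conditions in general, and pose the general characterization as an open problem. Their conditions do not reveal how many good systems must be sampled, or how much is gained by sampling several.

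We strengthen their theorem in three ways. First, we remove normality and show that all optimal allocations solve one linear system, determined by the unique solution of a dual problem. Second, we derive a necessary and sufficient condition for a zero ratio. Third, and mainly, we prove sharp bounds on the value of sampling more than one good system. Whatever the number of systems, the PCS-optimal allocation for one suitably chosen good system and the bad systems achieves at least 75% of the optimal PGS rate. For normal outputs it achieves at least 81.3%.

The framework is that of Glynn and Juneja (2004). Kim et al. (2022) obtain the rate at which a given system appears best and encounter zero ratios under input uncertainty. Zhang et al. (2021) study the related selection of a good enough subset, and Qin and You (2023) formulate optimality conditions with dual variables for general pure-exploration problems. In fixed-confidence problems with several correct answers, the optimal rate is a maximum over single answers (Degenne and Koolen 2019; see also Wang and You 2026). Our constants measure exactly how far the PGS problem can depart from that structure. Like Kim and Eckman's theorem, our results concern static allocations under known distributions. Goldberger (2026) and Li and Wan (2026) establish limits on matching such benchmarks adaptively for the PCS.

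Two of our tools are borrowed. Bounding a support by counting linear constraints is classical in optimal design (Elfving 1952). Truncating a fractional solution and then rounding it in a mean-preserving way follows Lin and Vitter (1992) and Raghavan and Thompson (1987).

Section 2 derives the optimality conditions, and Section 3 applies them to zero sampling ratios. Section 4 states and proves the sharp bounds. Section 5 concludes.

## 2 LARGE-DEVIATIONS ANALYSIS FOR GENERAL OUTPUT DISTRIBUTIONS

### 2.1 The Rate of the PGS

There are $k$ systems, simulated independently. System $i$ produces i.i.d. outputs with mean $\mu_i$. Smaller is better, and $\mu_1=\min_i\mu_i$. For a tolerance $\delta>0$, the good systems are $\mathscr G=\{i:\mu_i\le\mu_1+\delta\}=\{1,\dots,\ell\}$ and the bad systems are $\mathscr B=\{\ell+1,\dots,k\}$, where $\ell<k$. Put $\beta=\min_{j\in\mathscr B}\mu_j$.

Let $\Lambda_i$ be the log moment generating function of System $i$, and let $I_i(x)=\sup_\xi\{\xi x-\Lambda_i(\xi)\}$. The following standard assumption is in force throughout.

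**Assumption 1** Each $\Lambda_i$ is finite near zero, and $[\mu_1,\max_h\mu_h]$ lies in the interior of the range of $\Lambda_i'$.

Normal, Laplace, exponential, Poisson, and Bernoulli models all qualify. Under Assumption 1, $I_i$ is finite, strictly convex, and continuously differentiable near this interval, and it vanishes only at $\mu_i$. Write $I_i^+(x)=I_i(\max\{x,\mu_i\})$, which is convex, nondecreasing, and continuously differentiable. For normal outputs, $I_i(x)=(x-\mu_i)^2/(2\sigma_i^2)$.

We use Cramér's theorem in the following form (Dembo and Zeitouni 1998, Section 2.2). For $x$ in the interval, the mean of $N$ outputs lies above $x$ with probability $e^{-NI_i^+(x)+o(N)}$ and below $x$ with probability $e^{-NI_i(\min\{x,\mu_i\})+o(N)}$. The inequalities may be strict or weak.

A static allocation is a probability vector $\boldsymbol\alpha$. Out of a budget $n$, System $i$ receives a deterministic number $N_i^n$ of replications, where $N_i^n/n\to\alpha_i$. As in Kim and Eckman (2024), $N_i^n\to\infty$ even when $\alpha_i=0$. We say that $\boldsymbol\alpha$ *samples* System $i$ if $\alpha_i>0$. Let $\mathrm{PGS}_n$ be the probability that the system with the smallest sample mean is good, with ties broken arbitrarily. For $\boldsymbol w\in\mathbb R_+^k$, define

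$$F_{\boldsymbol w}(x)=\sum_{i\in\mathscr G}w_iI_i^+(x),\qquad R(\boldsymbol w)=\min_{j\in\mathscr B}\ \min_{x\in[\mu_1,\beta]}\{F_{\boldsymbol w}(x)+w_jI_j(x)\}.\tag{1}$$

Note that $F_{\boldsymbol w}(\mu_1)=0$ and $F_{\boldsymbol w}(\beta)\ge R(\boldsymbol w)$. Lemma 1 is a variant of the rate formula of Kim et al. (2022) in which the bad systems do not interact.

**Lemma 1** Under the static allocation $\boldsymbol\alpha$, $\ \lim_{n\to\infty}-\frac1n\log(1-\mathrm{PGS}_n)=R(\boldsymbol\alpha)$.

*Proof.* Fix $j\in\mathscr B$ and $x\in[\mu_1,\beta]$. The selection is bad if all good sample means exceed $x$ and that of System $j$ is below $x$. This event has rate $F_{\boldsymbol\alpha}(x)+\alpha_jI_j(x)$, so the upper limit is at most $R(\boldsymbol\alpha)$.

Conversely, let $M$ be the smallest good sample mean, and take a grid $\mu_1=t_0<\dots<t_q=\beta$. A bad selection requires some bad sample mean to be at most $M$. Split this event according to whether $M\le\mu_1$, $M\in[t_{r-1},t_r]$, or $M\ge\beta$. The pieces have rates at least $\min_j\alpha_jI_j(\mu_1)$, $\min_j\{F_{\boldsymbol\alpha}(t_{r-1})+\alpha_jI_j(t_r)\}$, and $F_{\boldsymbol\alpha}(\beta)$, respectively. Refining the grid and using uniform continuity completes the proof. ∎

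### 2.2 Optimality Conditions for the PGS

For nonempty $S\subseteq\mathscr G$, let $\Gamma(S)>0$ be the largest rate among allocations that sample no good system outside $S$. The optimal rate is $\Gamma=\Gamma(\mathscr G)$. Write $|\boldsymbol w|=\sum_iw_i$. Because $R$ is continuous and positively homogeneous,

$$C(S):=1/\Gamma(S)=\min\{|\boldsymbol w|:\ \boldsymbol w\ge0,\ R(\boldsymbol w)\ge1,\ w_i=0\text{ for }i\in\mathscr G\setminus S\}.\tag{2}$$

The allocations attaining $\Gamma(S)$ are the vectors $\boldsymbol w/|\boldsymbol w|$ with $\boldsymbol w$ optimal in (2). For $\boldsymbol x\in[\mu_1,\beta)^{\mathscr B}$ and $i\in\mathscr G$, let

$$D(\boldsymbol x)=\sum_{j\in\mathscr B}\frac1{I_j(x_j)},\qquad L_i(\boldsymbol x)=\sum_{j\in\mathscr B}\frac{I_i^+(x_j)}{I_j(x_j)}.$$

**Theorem 2** Let $S\subseteq\mathscr G$ be nonempty.

(i) $C(S)=\max\{D(\boldsymbol x):L_i(\boldsymbol x)\le1\text{ for all }i\in S\}$, and the maximizer $\boldsymbol x^S$ is unique.

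(ii) A vector $\boldsymbol w\ge0$ vanishing on $\mathscr G\setminus S$ solves (2) if and only if some $\boldsymbol x\in(\mu_1,\beta)^{\mathscr B}$ satisfies

$$F_{\boldsymbol w}(x_j)+w_jI_j(x_j)=1\quad\text{and}\quad F_{\boldsymbol w}'(x_j)+w_jI_j'(x_j)=0\quad\text{for all }j\in\mathscr B,\tag{3}$$

$$L_i(\boldsymbol x)\le1\ \text{ for all }i\in S,\text{ with equality if }w_i>0.\tag{4}$$

In that case $\boldsymbol x=\boldsymbol x^S$.

(iii) $\Gamma(S)=\Gamma$ if and only if $L_i(\boldsymbol x^S)\le1$ for all $i\in\mathscr G\setminus S$.

(iv) Some optimal allocation samples at most $\min\{\ell,k-\ell\}$ good systems.

*Proof.* Rearranging sums gives, for all $\boldsymbol w$ and $\boldsymbol x$,

$$|\boldsymbol w|-D(\boldsymbol x)=\sum_{i\in\mathscr G}w_i\{1-L_i(\boldsymbol x)\}+\sum_{j\in\mathscr B}\frac{F_{\boldsymbol w}(x_j)+w_jI_j(x_j)-1}{I_j(x_j)}.\tag{5}$$

Every term on the right is nonnegative when $\boldsymbol w$ is feasible in (2) and $\boldsymbol x$ is feasible in (i). If (3) and (4) hold, then $\boldsymbol w$ is feasible by convexity and every term vanishes. Both $\boldsymbol w$ and $\boldsymbol x$ are then optimal.

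Now let $\boldsymbol w$ solve (2), and let $g_j(\boldsymbol w)$ denote the inner minimum in (1). Taking $x=\mu_1$ shows that $w_j>0$ for $j\in\mathscr B$. Since $w_j$ enters only $g_j$, optimality forces $g_j(\boldsymbol w)=1$.

The minimizer $x_j$ defining $g_j(\boldsymbol w)$ is unique by strict convexity. It is not $\mu_1$, where the derivative is negative. It is not $\beta$ either: if $\mu_j>\beta$ the value there exceeds one, and if $\mu_j=\beta$ the derivative there is $F_{\boldsymbol w}'(\beta)>0$. Hence (3) holds.

Each $g_j$ is a minimum of linear functions with a unique minimizer at $\boldsymbol w$, so it is concave and differentiable there. Slater's condition holds at $2\boldsymbol w$. The KKT conditions therefore give multipliers with $\lambda_jI_j(x_j)=1$ for $j\in\mathscr B$ and $\sum_j\lambda_jI_i^+(x_j)\le1$ for $i\in S$, with equality if $w_i>0$. This is (4).

Any maximizer in (i) makes all terms of (5) vanish for this $\boldsymbol w$, so its coordinates are the unique minimizers $x_j$. This proves (i) and (ii).

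For (iii), if $\boldsymbol x^S$ satisfies the remaining constraints, then $C(\mathscr G)\ge D(\boldsymbol x^S)=C(S)\ge C(\mathscr G)$. Conversely, if $C(\mathscr G)=C(S)$, then $\boldsymbol x^{\mathscr G}$ is a maximizer for $S$ and hence equals $\boldsymbol x^S$.

For (iv), the optimal vectors are the nonnegative solutions of the $2(k-\ell)$ linear equations (3) at $\boldsymbol x^{\mathscr G}$ that vanish wherever $L_i(\boldsymbol x^{\mathscr G})<1$. An extreme point has at most $2(k-\ell)$ positive coordinates, of which $k-\ell$ belong to bad systems. ∎

**Remark 1** For normal outputs, (3) and (4) are the conditions of Kim and Eckman (2024, Theorem 3), except that they require $L_i<1$ when $\alpha_i=0$. The weak inequality is needed at ties. If $\delta=1$ and $(\mu_i,\sigma_i)=(0,3),(1,1),(2,1)$, then $\boldsymbol w=(6,0,2)$ and $x_3=3/2$ satisfy (3) and (4), yet $L_2=1$.

## 3 WHICH GOOD SYSTEMS RECEIVE A ZERO SAMPLING RATIO?

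If $\ell=1$, the good system must be sampled. Otherwise, uniqueness of the dual solution reduces the question to one number, evaluated at the solution of the problem *without* the system in question.

**Corollary 3** Let $\ell\ge2$, $i\in\mathscr G$, and $S=\mathscr G\setminus\{i\}$. Some optimal allocation has $\alpha_i=0$ if and only if $L_i(\boldsymbol x^S)\le1$. If the inequality is strict, every optimal allocation has $\alpha_i=0$.

*Proof.* The first claim is Theorem 2(iii). In that case $\boldsymbol x^S=\boldsymbol x^{\mathscr G}$, so the second follows from (4). ∎

For normal outputs, the condition is a threshold on the variance:

$$\sigma_i^2\ \ge\ \sum_{j\in\mathscr B}\sigma_j^2\left(\frac{(x_j^S-\mu_i)^+}{\mu_j-x_j^S}\right)^2.$$

When $S$ is a singleton, $\boldsymbol x^S$ is explicit up to one scalar root.

**Corollary 4** Suppose outputs are normal. Fix $h\in\mathscr G$, put $\Delta_j=\mu_j-\mu_h$, and let $q$ be the unique root in $(0,(\beta-\mu_h)^2)$ of $\sum_{j\in\mathscr B}\sigma_j^2q^2/(\Delta_j^2-q)^2=\sigma_h^2$. Then (2) with $S=\{h\}$ is solved by $w_h=2\sigma_h^2/q$ and $w_j=2\sigma_j^2/(\Delta_j^2-q)$. Giving all other good systems a zero ratio is optimal if and only if

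$$\sigma_i^2\ \ge\ \sum_{j\in\mathscr B}\sigma_j^2\left(\frac{[q-\Delta_j(\mu_i-\mu_h)]^+}{\Delta_j^2-q}\right)^2\quad\text{for all }i\in\mathscr G.$$

*Proof.* The left side of the equation for $q$ increases from $0$ to $\infty$. Substitution verifies (3) and (4) with $x_j=\mu_h+q/\Delta_j$. Now apply Theorem 2(iii). ∎

With one bad system, the condition says that $h$ maximizes $(\mu_k-\mu_h)/(\sigma_k+\sigma_h)$. For $k=3$ this is the boundary in Proposition 7 of Kim and Eckman (2024). Their Proposition 5 gives a sufficient condition for a zero ratio using only $\beta$ and the good systems. We next identify everything that this information implies.

**Proposition 5** Suppose outputs are normal, and fix $k$, $\beta$, and the good systems. There is a choice of bad systems for which some optimal allocation samples $i\in\mathscr G$ if and only if, for some $t\in(\mu_i,\beta)$,

$$\frac{t-\mu_i}{\sigma_i}\ge\frac{t-\mu_h}{\sigma_h}\quad\text{for all }h\in\mathscr G.\tag{6}$$

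*Proof.* Suppose System $i$ is sampled. With $\boldsymbol x=\boldsymbol x^{\mathscr G}$, put $a_j=\sigma_j^2(x_j-\mu_i)^+/(\mu_j-x_j)^2$. Since $L_i(\boldsymbol x)=1$, we have $a=\sum_ja_j>0$ and $t=\sum_ja_jx_j/a\in(\mu_i,\beta)$. By the Cauchy-Schwarz inequality and (4),

$$a(t-\mu_h)\le\sum_j\frac{\sigma_j^2(x_j-\mu_i)^+(x_j-\mu_h)^+}{(\mu_j-x_j)^2}\le\sigma_i\sigma_h,$$

with equality throughout for $h=i$. This gives (6).

Conversely, give all bad systems mean $\beta$, with variances summing to $\sigma_i^2(\beta-t)^2/(t-\mu_i)^2$. Corollary 4 for System $i$ gives $q=(t-\mu_i)(\beta-\mu_i)$ and $x_j=t$. Then (6) yields $L_h\le1$ for all $h\in\mathscr G$, so $\Gamma(\{i\})=\Gamma$. ∎

## 4 HOW MANY GOOD SYSTEMS ARE WORTH SAMPLING?

Let $\Gamma_m=\max\{\Gamma(S):1\le|S|\le m\}$ be the best rate attainable by sampling at most $m$ good systems. The rate $\Gamma(\{i\})$ is the optimal PCS rate of Glynn and Juneja (2004) for the systems $\{i\}\cup\mathscr B$. Thus $\Gamma_1$ is the best of $\ell$ classical rates. The next two theorems are our main results.

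**Theorem 6** For every configuration satisfying Assumption 1:

(i) $\displaystyle\Gamma_m\ge\Big(1-\frac1{3\lceil m/2\rceil+1}\Big)\Gamma$ for all $m\ge1$. In particular, $\Gamma_1\ge\frac34\Gamma$.

(ii) If outputs are normal, then $\displaystyle\Gamma_1\ge\frac{38-21\sqrt3}{2}\,\Gamma$.

**Theorem 7** These bounds are sharp in the following senses.

(i) Neither constant for $\Gamma_1$ can be increased, even when $k=4$.

(ii) For every $K$, there is a normal configuration with $\ell=k-\ell=K$ whose unique optimal allocation samples every system.

(iii) For every $m$, there is a normal configuration with $\Gamma_m\le\big(1-\frac1{100m}\big)\Gamma$.

The guarantees do not depend on $k$, $\delta$, the gaps, or the variances. For normal outputs, solving the $\ell$ scalar equations of Corollary 4 and keeping the cheapest $\boldsymbol w$ matches the optimal error exponent with at most 23% more replications. Theorem 7(ii) shows that the support bound in Theorem 2(iv) is attained.

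### 4.1 Rounding an Optimal Allocation

We write the good systems' optimal weights as an average of sparse vectors, and then show that the bad systems need no additional effort on average.

Let $\boldsymbol w$ solve (2) for $S=\mathscr G$, and put $F=F_{\boldsymbol w}$. Fix $\rho\in(0,1)$ and an integer $\nu\ge1$. Since $F(\mu_1)=0$ and $F(\beta)\ge1$, there are points $\mu_1=t_0<t_1<\dots<t_\nu<\beta$ with $F(t_r)=r\rho/\nu$. Only the systems in $A=\{i\in\mathscr G:\mu_i<t_\nu\}$ contribute to $F$ on $[\mu_1,t_\nu]$. Define

$$Q=\{\boldsymbol v\in\mathbb R_+^A:\ F_{\boldsymbol v}(t_r)=F(t_r)\text{ for }1\le r\le\nu,\quad F_{\boldsymbol v}'(t_r)=F'(t_r)\text{ for }1\le r<\nu\}.$$

This polyhedron contains $(w_i)_{i\in A}$, and it is bounded because $I_i^+(t_\nu)>0$ for $i\in A$. Each vertex has at most $2\nu-1$ positive coordinates. Extend each vertex $\boldsymbol v$ by zero on $\mathscr G\setminus A$ and by

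$$v_j=\max_{x\in[\mu_1,t_\nu]}\frac{\rho-F_{\boldsymbol v}(x)}{I_j(x)},\qquad j\in\mathscr B.\tag{7}$$

Since $F_{\boldsymbol v}\ge\rho$ on $[t_\nu,\beta]$, the extended vector satisfies $R(\boldsymbol v)\ge\rho$.

**Lemma 8** Suppose that for each $j\in\mathscr B$ there is a point $z\in[\mu_1,t_\nu]$, the same for all vertices $\boldsymbol v$, such that

$$v_jI_j(z)\le1-F_{\boldsymbol v}(z).\tag{8}$$

Then $\Gamma_{2\nu-1}\ge\rho\Gamma$.

*Proof.* Choose a random vertex $\boldsymbol V$ with $\mathrm EV_i=w_i$ for $i\in A$. Taking expectations in (8) and using $R(\boldsymbol w)\ge1$ gives $I_j(z)\,\mathrm EV_j\le1-F(z)\le w_jI_j(z)$. Hence $\mathrm E|\boldsymbol V|\le|\boldsymbol w|$, so some vertex has $|\boldsymbol v|\le1/\Gamma$. The allocation $\boldsymbol v/|\boldsymbol v|$ has rate at least $\rho\Gamma$. ∎

*Proof of Theorem 6(i).* Take $\nu=\lceil m/2\rceil$, $\theta=1/(3\nu+1)$, and $\rho=1-\theta$. Then $2\nu-1\le m$ and $F(t_r)=3r\theta$. Fix $j\in\mathscr B$, and let $\psi_{\boldsymbol v}$ be the ratio in (7).

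We first find one interval that contains a maximizer of every $\psi_{\boldsymbol v}$. For $1\le r<\nu$, the numbers $\psi_{\boldsymbol v}(t_r)>0$ and $\psi_{\boldsymbol v}'(t_r)$ do not depend on $\boldsymbol v$. The function $\rho-F_{\boldsymbol v}-\psi_{\boldsymbol v}(t_r)I_j$ is concave, vanishes at $t_r$, and has derivative $I_j(t_r)\psi_{\boldsymbol v}'(t_r)$ there. Hence $\psi_{\boldsymbol v}\le\psi_{\boldsymbol v}(t_r)$ to the right of $t_r$ if $\psi_{\boldsymbol v}'(t_r)\le0$, and to the left of $t_r$ otherwise. Let $r$ be the first index in $\{1,\dots,\nu-1\}$ with $\psi_{\boldsymbol v}'(t_r)\le0$, or $r=\nu$ if there is none. Every $\psi_{\boldsymbol v}$ attains its maximum in $[t_{r-1},t_r]$.

We next choose $z$. Put $e=\rho-F(t_r)\ge0$ and $c=(e+4\theta)/(e+3\theta)$. Let $z$ be the smallest point of $[t_{r-1},t_r]$ with $I_j(z)\le cI_j(t_r)$. Then $z<t_r$, and $z$ does not depend on $\boldsymbol v$.

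For a vertex $\boldsymbol v$, let $g(x)=F_{\boldsymbol v}(t_r)-F_{\boldsymbol v}(x)$ and $a=g(z)$. The function $g$ is concave and nonincreasing, with $g(t_{r-1})=3\theta$ and $g(t_r)=0$. Since $\rho-F_{\boldsymbol v}=e+g$, inequality (8) follows once we show that

$$e+g(x)\le(e+a+\theta)\,\frac{I_j(x)}{I_j(z)}\qquad\text{for }x\in[t_{r-1},t_r].\tag{9}$$

If $x\ge z$, then $g(x)\le a$ and $I_j(x)/I_j(z)\ge1/c$. Also $c(e+a)\le e+a+\theta$, because $a\le3\theta$. So (9) holds.

If $x<z$, then $z>t_{r-1}$ and therefore $I_j(z)=cI_j(t_r)$. Put $u=(t_r-x)/(t_r-z)>1$. Concavity of $g$ and convexity of $I_j$ give

$$g(x)\le\min\{au,3\theta\},\qquad\frac{I_j(x)}{I_j(z)}\ge1+\frac{(u-1)\theta}{e+4\theta}.$$

Moreover, $(e+a+\theta)/(e+4\theta)\ge(a+\theta)/(4\theta)$. The right side of (9) is thus at least

$$e+\frac{(a+\theta)(u+3)}4\ \ge\ e+\frac{(\sqrt{au}+\sqrt{3\theta})^2}4\ \ge\ e+\min\{au,3\theta\},$$

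where the first inequality is Cauchy-Schwarz. This proves (9), and Lemma 8 applies. ∎

*Proof of Theorem 6(ii).* Let $\gamma=(7-3\sqrt3)/2$ and $\kappa_0=\sqrt3-1$. Take $\nu=1$ and $\rho=\gamma^2=(38-21\sqrt3)/2$. Fix $j\in\mathscr B$, and shift and scale the outputs so that $t_1=0$ and $\mu_j=1$. Let $z$ be the smallest point of $[\mu_1,0]$ with $\rho I_j(z)\le I_j(0)$.

A vertex $\boldsymbol v$ uses one good system, with mean $-d<0$ say, so $F_{\boldsymbol v}(x)=\rho[(1+x/d)^+]^2$. Then

$$v_jI_j(0)=\rho\max_{0\le u\le d}\frac{1-(1-u/d)^2}{(1+u)^2}=\frac\rho{1+2d},$$

with the maximum attained at $u=d/(1+d)$. Hence $v_jI_j(z)\le1-\kappa^2$, where $\kappa=\sqrt{2d/(1+2d)}$. For (8), it suffices to show that $F_{\boldsymbol v}(z)\le\kappa^2$.

This is immediate if $z=\mu_1$. Otherwise $z=1-1/\gamma$, and $F_{\boldsymbol v}(z)=[(\gamma-(1-\gamma)/d)^+]^2$. Using $1+1/d=(2-\kappa^2)/\kappa^2$, we obtain

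$$\kappa^2\Big(\kappa-\gamma+\frac{1-\gamma}d\Big)=\kappa^3-(2-\gamma)\kappa^2+2(1-\gamma)=(\kappa-\kappa_0)^2\Big(\kappa+\frac{\kappa_0}2\Big)\ge0.$$

The factorization holds because $2-\gamma=3\kappa_0/2$ and $4(1-\gamma)=\kappa_0^3$. Thus (8) holds, and Lemma 8 applies. ∎

### 4.2 Two Worst-Case Configurations

Both configurations contain a nearly noiseless pair, Systems 2 and 3, on either side of the tolerance. System 2 is the cheap way to rule out System 3, while System 1 is the cheap way to rule out System 4.

*Proof of Theorem 7(i).* Take means $(-d,-\varepsilon,0,1)$ with $0<\varepsilon<d$, and let $\delta=d-\varepsilon/2$. Then $\mathscr G=\{1,2\}$ and $\beta=0$. We refer to the requirement $F_{\boldsymbol w}(x)+w_jI_j(x)\ge1$ as constraint $(j,x)$.

*Normal outputs.* Let $d=1/\sqrt3$, so that $\kappa_0^2=2d/(1+2d)$ and $\gamma=(1+d\kappa_0)/(1+d)$. Choose the variances so that $I_i(x)=(x-\mu_i)^2/\tau_i^2$ with $\boldsymbol\tau=(d\kappa_0,\varepsilon^2,\varepsilon^2,1)$.

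For a good $i$ and a bad $j$, the weights $(w_i,w_j)=(\tau_i,\tau_j)(\tau_i+\tau_j)/(\mu_j-\mu_i)^2$ satisfy all constraints $(j,x)$, by the Cauchy-Schwarz inequality. Pairing System 1 with 4 and System 2 with 3 gives $C(\mathscr G)\le\gamma^2+4\varepsilon^2$.

If $w_1=0$, constraint $(4,-\varepsilon)$ gives $|\boldsymbol w|\ge(1+\varepsilon)^{-2}$. If $w_2=0$, constraints $(3,0)$ and $(4,-d/(1+d))$ read

$$w_1\ge\kappa_0^2,\qquad\frac{\kappa_0^2}4w_1+w_4\ge\Big(1-\frac{\kappa_0^2}2\Big)^2.$$

Adding $1-\kappa_0^2/4$ times the first to the second gives $w_1+w_4\ge1$. Therefore $\Gamma_1/\Gamma\le(1+\varepsilon)^2(\gamma^2+4\varepsilon^2)$, which tends to $\gamma^2$ as $\varepsilon\downarrow0$.

*General outputs.* Let $d=1$ and $\boldsymbol\tau=(1/2,\varepsilon^2,\varepsilon^2,1)$. Give System $i$ Laplace outputs with scale $\eta\tau_i$. As $\eta\downarrow0$,

$$\eta I_i(x)=\sup_{|u|<1}\{u(x-\mu_i)/\tau_i+\eta\log(1-u^2)\}\ \uparrow\ |x-\mu_i|/\tau_i,$$

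uniformly on compact sets by Dini's theorem. So $\eta R$ converges uniformly on the simplex, and $\Gamma_1/\Gamma$ converges to the ratio computed from (1) and (2) with $I_i(x)=|x-\mu_i|/\tau_i$.

For these limiting functions, $\boldsymbol w=(1/4,\varepsilon,\varepsilon,1/2)$ is feasible. If $w_1=0$, constraint $(4,-\varepsilon)$ gives $w_4\ge1/(1+\varepsilon)$. If $w_2=0$, constraints $(3,0)$ and $(4,-1)$ give $w_1,w_4\ge1/2$. The limiting ratio is thus at most $(1+\varepsilon)(3/4+2\varepsilon)$, which tends to $3/4$. ∎

### 4.3 A Configuration with Many Scales

We now place the good systems at geometrically decreasing distances from the tolerance and match each with a bad system.

*Proof of Theorem 7(ii).* Fix $\varepsilon\in(0,1/2)$. For $r=1,\dots,K$, let $d_r=\varepsilon^r$ and $x_r=-d_r/2$, and define

$$F(x)=\frac1K\sum_{i=1}^K[(1+x/d_i)^+]^2,\qquad y_r=x_r+\frac{2\{1-F(x_r)\}}{F'(x_r)},\qquad c_i=\sum_{r=1}^K[(1+x_r/d_i)^+]^2\ge\frac14.$$

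Convexity and $F(0)=1$ give $1-F(x_r)\ge-x_rF'(x_r)>0$, so $y_r\ge-x_r>0$. Take $2K$ normal systems with

$$I_i(x)=\frac{(1+x/d_i)^2}{c_i},\qquad I_{K+r}(x)=\Big(\frac{y_r-x}{y_r-x_r}\Big)^2,\qquad 1\le i,r\le K.$$

Their means are $-d_i$ and $y_r$. With $\delta=d_1$, exactly the first $K$ systems are good.

Assign the point $x_r$ to System $K+r$. Then $L_i(\boldsymbol x)=1$ for all $i$, and $D(\boldsymbol x)=K$. The weights $w_i=c_i/K$ and $w_{K+r}=1-F(x_r)$ give $F_{\boldsymbol w}=F$ and satisfy (3). By Theorem 2 they are optimal, and $C(\mathscr G)=K$.

Any optimal $\boldsymbol v$ satisfies (3) at the same points. Eliminating $v_{K+r}$ gives $F_{\boldsymbol v}(x_r)+\frac12(y_r-x_r)F_{\boldsymbol v}'(x_r)=1$. Since $\varepsilon<1/2$, this equation involves only $v_1,\dots,v_r$, and $v_r$ has a positive coefficient. The system is triangular, so $\boldsymbol v=\boldsymbol w$. ∎

*Proof of Theorem 7(iii).* Use the same configuration with $K=12m$. Let $\boldsymbol v=\boldsymbol v(\varepsilon)$ minimize $|\boldsymbol v|$ subject to $R(\boldsymbol v)\ge1$ and having at most $m$ positive good coordinates. Then $\Gamma_m/\Gamma=K/|\boldsymbol v|$. We show that $\liminf_{\varepsilon\downarrow0}|\boldsymbol v|\ge K+1/8$. This suffices, because $K/(K+1/8)=1-1/(96m+1)<1-1/(100m)$.

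By (5), $|\boldsymbol v|-K=\sum_rs_r$, where $s_r=F_{\boldsymbol v}(x_r)+v_{K+r}-1\ge0$. We may assume that the lower limit is finite. Take a sequence attaining it along which all $p_r=v_r/c_r$ and $v_{K+r}$ converge. From now on, $p_r$, $v_{K+r}$, and $s_r$ denote limits. At most $m$ of the $p_r$ are positive. Put $P_r=p_1+\dots+p_r$, with $P_0=0$.

For fixed $z\in[-1,0)$, we have $F_{\boldsymbol v}(zd_r)\to P_{r-1}+p_r(1+z)^2$. Also $F(x_r)\to(r-3/4)/K$ and $d_rF'(x_r)\to1/K$, so $y_r/d_r\to b_r:=2(K-r)+1$. Thus $s_r=P_{r-1}+p_r/4+v_{K+r}-1$, and constraint $(K+r,zd_r)$ becomes

$$P_{r-1}+p_r(1+z)^2+v_{K+r}\Big(\frac{b_r-z}{b_r+1/2}\Big)^2\ge1.\tag{10}$$

By continuity, (10) also holds at $z=0$.

Consider $r\le K/2$, for which $K<b_r<2K$, and write $P=P_{K/2}$. Taking $z=-1$ in (10) gives

$$v_{K+r}\ge(1-P_{r-1})^+\Big(1-\frac1{b_r+1}\Big),\qquad\text{so}\qquad s_r\ge\frac{p_r}4-\frac1K.$$

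If $p_r=0$, taking $z=0$ gives

$$v_{K+r}\ge(1-P_{r-1})^+\Big(1+\frac1{b_r}\Big),\qquad\text{so}\qquad s_r\ge\frac{(1-P)^+}{2K}.$$

Apply the first bound where $p_r>0$ and the second where $p_r=0$. Then

$$\sum_rs_r\ \ge\ \frac P4-\frac mK+\Big(\frac K2-m\Big)\frac{(1-P)^+}{2K}\ \ge\ \frac14-\frac{3m}{2K}=\frac18.\qquad∎$$

## 5 CONCLUSION

We have described all PGS-optimal static allocations for light-tailed outputs and given an exact test for a zero sampling ratio. The optimum may sample any number of good systems. However, its rate exceeds that of the best allocation sampling one good system by a factor of at most $4/3$ in general and at most $2/(38-21\sqrt3)\approx1.229$ for normal outputs. Neither factor can be reduced.

Some questions remain. For $m\ge2$, we have determined the order of the worst-case loss but not its constant. With three or more good systems, the test in Corollary 3 generally requires solving a smaller allocation problem numerically. Finally, it would be useful to know whether a sequential procedure that follows one good system at a time, with forced exploration of the others, retains a comparable guarantee at practical budgets.

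## REFERENCES

Degenne, R. and W. M. Koolen. 2019. "Pure Exploration with Multiple Correct Answers". In *Advances in Neural Information Processing Systems*, Volume 32.

Dembo, A. and O. Zeitouni. 1998. *Large Deviations Techniques and Applications*. 2nd ed. New York: Springer.

Elfving, G. 1952. "Optimum Allocation in Linear Regression Theory". *The Annals of Mathematical Statistics* 23(2):255–262.

Glynn, P. and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *2004 Winter Simulation Conference (WSC)*, 577–585.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". arXiv:2607.11635.

Kim, T. and D. J. Eckman. 2024. "Rate-Optimal Budget Allocation for the Probability of Good Selection". In *2024 Winter Simulation Conference (WSC)*.

Kim, T., K.-K. Kim, and E. Song. 2022. "Selection of the Most Probable Best". arXiv:2207.07533.

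Li, Z. and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Lin, J.-H. and J. S. Vitter. 1992. "ε-Approximations with Minimum Packing Constraint Violation". In *Proceedings of the 24th ACM Symposium on Theory of Computing*, 771–782.

Qin, C. and W. You. 2023. "Dual-Directed Algorithm Design for Efficient Pure Exploration". arXiv:2310.19319.

Raghavan, P. and C. D. Thompson. 1987. "Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs". *Combinatorica* 7(4):365–374.

Wang, Q. and W. You. 2026. "Ranking-and-Selection with Multiple Correct Answers and Non-Answerable Estimates". arXiv:2606.21889.

Zhang, G., B. Chen, Q.-S. Jia, and Y. Peng. 2021. "Efficient Sampling Policy for Selecting a Good Enough Subset". arXiv:2111.14534.
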